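# Approximation of Quadratic M-convex Functions over the Integer Lattice

Claude

*Autonomous unpublished manuscript*

Keywords: discrete optimization, M-convex function, electrical network, integral flow

## Abstract

Murota and Shioura showed that a quadratic form which is M-convex in real variables need not be M-convex over the integer lattice. In this paper, we ask how far from M-convex it can be. We prove that every M-convex quadratic form in $n\ge 2$ real variables agrees on $\mathbf Z^n$, within a factor $O(\log^2 n)$, with a function that is M-convex over the lattice. The approximating function is not quadratic in general; a quadratic one may require a factor linear in $n$. Conversely, if a positive definite form on the hyperplane $\sum_i x_i=0$ is within a factor $D$ of an M-convex function over the lattice, then it is within a factor $150D^2$ of an M-convex quadratic form. A step of the proof shows that, in any finite connected electrical network, integer charges of total zero can be paired off so that the sum of the effective resistances is at most an absolute constant times their energy. Whether $O(\log^2 n)$ can be replaced by a constant remains open.

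## Contents

1 Introduction

2 Results

3 Construction of the Approximating Function

4 Proofs

## 1 Introduction

Let $N=\{1,\dots,n\}$ with $n\ge2$. By a quadratic function we mean a quadratic form on a linear subspace of $\mathbf R^n$, extended by $+\infty$ outside it. Such a function $f$ is called M-convex if it has the following exchange property, where $\chi_i$ is the $i$-th unit vector:

**(M-EXC)** For $x,y\in\operatorname{dom}f$ and $i$ with $x_i>y_i$, there is $j$ with $x_j<y_j$ such that, for all sufficiently small $\alpha>0$,
$$f(x)+f(y)\ge f(x-\alpha(\chi_i-\chi_j))+f(y+\alpha(\chi_i-\chi_j)).$$

A function $h:\mathbf Z^n\to\mathbf R\cup\{+\infty\}$ with nonempty domain is M-convex over the lattice if it has the same property with $\alpha=1$. This is the original concept of Murota [13], on which the discrete duality theorems rest [14].

Murota and Shioura [16] determined the quadratic functions of both kinds. In real variables the M-convex ones are the conjugates of the quadratic L-convex functions. Apart from degenerate cases, they are the energies of electrical networks, regarded as functions of the supplied current. Over the lattice the class is much smaller: by a theorem of Hirai and Murota [8], only the networks that are trees remain. Thus restriction to $\mathbf Z^n$ usually destroys the M-convexity of a quadratic function, although it preserves L-convexity [16, Corollary 4.3 and Remark 4.11]. Continuous relaxation methods such as that of [12] accordingly assume that the restriction is M-convex.

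The aim of this paper is to measure what is lost. We say that $h$ *approximates $f$ with distortion $D$* if
$$f(x)\le h(x)\le Df(x)\qquad(x\in\mathbf Z^n), \tag{1.1}$$
and we ask for the least distortion attainable when $h$ is M-convex over the lattice.

The two obvious candidates are poor. The least energy of an *integral* flow in the given network is M-convex, but it has distortion at least $n/2$ on the complete graph. The energy of a suitable tree has distortion $n\,(\log n)^{O(1)}$, as follows from spectral sparsification [3] and low-stretch tree preconditioning (see [19]). We know of no better bound in the literature, and the argument of Rabinovich and Raz [17] shows that trees cannot achieve $o(n)$. For a related question about submodular valuations, Dobzinski, Feige and Feldman [6] showed that approximation by M$^\natural$-concave functions can require an unbounded factor.

We show that distortion $O(\log^2 n)$ is always attainable. We also prove a converse. Together they say that, up to polylogarithmic factors, the real M-convex forms are exactly the positive definite forms on the hyperplane $\sum_i x_i=0$ that M-convex functions over the lattice can approximate.

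The approximating function is the minimum cost of an integral flow in an auxiliary network. This network consists of unit-capacity paths, cut from random walks, which can be entered and left for a fee. Its analysis uses two facts about electrical networks. First, every integer demand can be met by a flow whose energy and whose length in the resistance metric are both within a constant factor of the optimal energy. Second, a single family of paths can represent the short-range conductances between all pairs of node sets by integers.

Section 2 states the results. Section 3 derives the approximation theorem from the two facts just mentioned, by means of conjugacy. The remaining proofs are collected in Section 4.

## 2 Results

### 2.1 Definitions and Notation

We write $x(S)=\sum_{i\in S}x_i$, $\mathbf R^n_0=\{x\in\mathbf R^n\mid x(N)=0\}$ and $\mathbf Z^n_0=\mathbf R^n_0\cap\mathbf Z^n$. Logarithms are to base 2. The symbols $C,C_1,C_2,C_3$ denote absolute constants. A function $f$ is M$^\natural$-convex if the function equal to $f(x)$ at $(-x(N),x)$, and to $+\infty$ elsewhere, is M-convex.

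A *network* $w$ assigns a conductance $w_e\ge0$ to each pair $e=\{a,b\}$ of nodes. We put
$$\nabla_ep=|p_a-p_b|,\qquad g_w(p)=\sum_e w_e(\nabla_ep)^2,\qquad w(A,B)=\sum_{a\in A,\,b\in B}w_{ab}.$$
A quadratic function is *nondegenerate* if its domain is $\mathbf R^n_0$ and it is positive definite there. By [16, Section 3.2], the nondegenerate quadratic M-convex functions are exactly those of the form
$$f(x)=\sup_p\{2p^{\mathrm T}x-g(p)\},\qquad g=g_c, \tag{2.2}$$
where $c$ is a connected network on $N$. The notation below refers to a fixed $c$.

The *effective resistance* is $R_{ab}=f(\chi_a-\chi_b)$. For disjoint $A,B\subseteq N$, the *capacity* is
$$\operatorname{Cap}(A,B)=\min\{g(p)\mid p\ge1\text{ on }A,\ p\le0\text{ on }B\}.$$
A network $w$ is *dominated* if $g_w\le g$.

A *flow* is an antisymmetric array $\xi=(\xi_{ab})$. Its boundary, its energy in $w$, and its length are
$$(\partial\xi)_a=\sum_b\xi_{ab},\qquad E_w(\xi)=\sum_e\frac{\xi_e^2}{w_e},\qquad L(\xi)=\sum_eR_e|\xi_e|,$$
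with the convention $0/0=0$.

We use the following standard facts [10].

**(E1)** $R$ is a metric, and $R_{ab}$ is the least constant for which $(p_a-p_b)^2\le R_{ab}\,g(p)$ holds for all $p$.

**(E2)** $\min\{E_w(\xi)\mid\partial\xi=x\}=\sup_p\{2p^{\mathrm T}x-g_w(p)\}$.

**(E3)** Minimizing $g_w$ over the coordinates outside $U$ gives the form of a network $w[U]$ on $U$, called the *trace*. Eliminating one node $v$ adds $w_{av}w_{vb}/\sum_u w_{vu}$ to each $w_{ab}$. The trace $c[U]$ has the same resistances and capacities on $U$ as $c$, and Foster's identity $\sum_ec[U]_eR_e=|U|-1$ holds.

**(E4)** For nonempty $A,B$, the capacity is attained by the *equilibrium potential* $u$. It takes values in $[0,1]$, equals 1 on $A$ and 0 on $B$, and is $g$-orthogonal to every vector vanishing on $A\cup B$. Moreover, $\operatorname{Cap}(A,B)=c[A\cup B](A,B)$.

**(E5)** Let $G$ be the inverse of the Laplacian of $c$ with the row and column of a node $v$ deleted, extended by zeros. Then $2G_{ab}=R_{av}+R_{vb}-R_{ab}$ and $0\le G_{ab}\le G_{aa}$.

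### 2.2 Approximation over the Integer Lattice

Our main theorem is the following.

**Theorem 2.1.** *Let $f:\mathbf R^n\to\mathbf R\cup\{+\infty\}$ be a quadratic M-convex (resp. M$^\natural$-convex) function, with $n\ge2$. Then there is an M-convex (resp. M$^\natural$-convex) function $h$ over $\mathbf Z^n$ such that*
$$f(x)\le h(x)\le C(\log n)^2f(x)\qquad(x\in\mathbf Z^n).$$

For example, let $A$ be the inverse of a nonsingular diagonally dominant symmetric M-matrix. Then the set function $S\mapsto\sum_{i,j\in S}a_{ij}$ is within a factor $O(\log^2n)$ of an M$^\natural$-convex set function.

The M-separation theorem [14, Chapter 8] places an affine function between an M$^\natural$-convex function and any M$^\natural$-concave function below it, provided their domains meet. Applying it to $h$ gives the following.

**Corollary 2.2.** *Let $f$ be a quadratic M$^\natural$-convex function in real variables, and let $\psi$ be M$^\natural$-concave over $\mathbf Z^n$. If their domains meet and $\psi\le f$ on $\mathbf Z^n$, then some affine function lies between $\psi$ and $C(\log n)^2f$ on $\mathbf Z^n$.*

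The function $h$ cannot in general be chosen quadratic, and some distortion is unavoidable.

**Proposition 2.3.** *Let $n$ be a multiple of 6, and let $f$ be given by (2.2) for the $n$-cycle with unit conductances. If $h$ is M-convex over the lattice and satisfies (1.1), then $D\ge2-2/n$. If $h$ is also quadratic, then $D\ge2n/9$.*

We next state the converse of Theorem 2.1. Its bound does not depend on $n$.

**Theorem 2.4.** *Let $f$ be any nondegenerate quadratic function. Suppose that some function which is M-convex over the lattice approximates $f$ with distortion $D$. Then there is a quadratic M-convex function $f'$ in real variables with $f\le f'\le150D^2f$.*

### 2.3 Short Flows and Crossing Numbers

In this subsection $f$ is given by (2.2). The first ingredient of Theorem 2.1 concerns integer demands.

**Theorem 2.5.** *For every $x\in\mathbf Z^n_0$ there exist a dominated network $w$ and a flow $\xi$ such that*
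$$\partial\xi=x,\qquad E_w(\xi)\le2f(x),\qquad L(\xi)\le C_1f(x).$$

Among the shortest flows with a given integer boundary there is an integral one. Hence we obtain the next statement.

**Corollary 2.6.** *Every $x\in\mathbf Z^n_0$ can be written as $x=\sum_k(\chi_{a_k}-\chi_{b_k})$ with $\sum_kR_{a_kb_k}\le C_1f(x)$.*

The second ingredient concerns *routes*, that is, finite sequences $W=(v_0,\dots,v_m)$ of nodes. A *segment* is a subsequence $(v_i,v_{i+1},\dots,v_j)$ with $i<j$. Segments are *step-disjoint* if no two of them share a pair of consecutive positions in the same route. For a family $\mathcal W$ of routes and disjoint sets $A,B$, the *crossing number* $\operatorname{cr}(\mathcal W;A,B)$ is the largest number of step-disjoint segments with one end in $A$ and the other in $B$.

**Theorem 2.7.** *For every $r>0$ there is a finite family $\mathcal W_r$ of routes such that, for all disjoint $A,B\subseteq N$ and every dominated network $w$,*
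$$r\sum_{a\in A,\ b\in B,\ R_{ab}\le r}w_{ab}\ \le\ \operatorname{cr}(\mathcal W_r;A,B)\ \le\ C_2\,r\log n\,\operatorname{Cap}(A,B). \tag{2.3}$$

**Remark 2.8.** We do not know whether Theorem 2.1 holds with constant distortion. An approximation with distortion $D$ yields Corollary 2.6 with constant $D$, by repeated exchanges between $x$ and $\mathbf 0$. This is the source of the bound $2-2/n$, and Corollary 2.6 shows that this argument cannot give an unbounded lower bound. Theorem 2.1 is an existence statement; we make no claim about the time needed to construct $h$. □

## 3 Construction of the Approximating Function

In this section we deduce Theorem 2.1 from Theorems 2.5 and 2.7. Until Section 3.3, $f$ is given by (2.2).

### 3.1 The Auxiliary Network and Its Conjugate

A *scale* is a number $r=2^j$, $j\in\mathbf Z$, with $r\ge\min_{a\ne b}R_{ab}$. Put
$$\Lambda=80\,C_2(\log n)^2,\qquad \theta_r=\Lambda r.$$
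For each scale $r$ and each route $(v_0,\dots,v_m)\in\mathcal W_r$, we introduce new nodes $z_0,\dots,z_m$ and the following edges, which may be used in either direction:

- edges $z_{i-1}z_i$, which carry at most one unit at no cost;
- edges $v_iz_i$, which carry any amount at cost $\theta_r/2$ per unit.

Let $h_k(x)$ be the minimum cost of an integral flow that uses only scales $r\le2^k$ and has boundary $x$ on $N$ and zero at the new nodes. The minimum cost of an integral flow with convex edge costs is an M-convex function of its boundary [14, Sections 2.2 and 9.6]. Thus $h_k$ is M-convex over the lattice.

Define
$$\Gamma_k(p)=\sum_{r\le2^k}\int_{\mathbf R}\operatorname{cr}\big(\mathcal W_r;\{p\ge s+\theta_r\},\{p\le s\}\big)\,ds .$$
The next lemma is a flow version of the level-crossing formula for truncated variation [9].

**Lemma 3.1.** *For $x\in\mathbf Z^n$ we have $h_k(x)=\sup_p\{p^{\mathrm T}x-\Gamma_k(p)\}$.*

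*Proof.* An integral flow takes the values $0,\pm1$ along each route. Its maximal runs of equal nonzero values are step-disjoint segments. A run from $a$ to $b$ at scale $r$ contributes $\chi_a-\chi_b$ to $x$ and $\theta_r$ to the cost. Its ends lie in $\{p\ge s+\theta_r\}$ and $\{p\le s\}$ for a set of $s$ of measure at least $p_a-p_b-\theta_r$. Hence the cost is at least $p^{\mathrm T}x-\Gamma_k(p)$.

For the reverse inequality we use the integrality of minimum cost flows and linear programming duality. They give
$$h_k(x)=\sup\Big\{p^{\mathrm T}x-\sum_W\sum_i|q^W_i-q^W_{i-1}|\ \Big|\ |q^W_i-p_{v_i}|\le\theta_r/2\ \text{ for all }r,W,i\Big\}.$$
For almost every $s$, a segment joining $\{p\ge s+\theta_r\}$ to $\{p\le s\}$ contains a step at which $q^W$ passes the level $s+\theta_r/2$. Integrating over $s$ shows that the double sum is at least $\Gamma_k(p)$. □

### 3.2 The Two Bounds

The lower bound needs an inequality of Maz'ya's capacitary type (cf. [11]).

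**Lemma 3.2.** *For every $p\in\mathbf R^n$,*
$$\sum_r\theta_r\int_{\mathbf R}\operatorname{Cap}\big(\{p\ge s+\theta_r\},\{p\le s\}\big)\,ds\le20\log n\ g(p).$$

*Proof.* Fix $\theta=\theta_r$. Call the intervals between consecutive values of $p$ *gaps*. Let $\mu_\theta$ be Lebesgue measure restricted to the gaps of length at least $\theta/(2n)$.

The capacity vanishes unless $[s,s+\theta]\subseteq[\min p,\max p]$. In that case $\mu_\theta([s,s+\theta])\ge\theta/2$, so the vector
$$\varphi^s_v=\frac2\theta\,\mu_\theta\big([s,s+\theta]\cap(-\infty,p_v]\big)$$
is admissible in the definition of the capacity.

Let $I_e$ be the interval between the values of $p$ at the ends of $e$. Then
$$\nabla_e\varphi^s\le\frac2\theta\min\{\theta,\nabla_ep\},\qquad\int\nabla_e\varphi^s\,ds=2\mu_\theta(I_e),$$
and therefore
$$\theta\int(\nabla_e\varphi^s)^2ds\le4\min\{\theta,\nabla_ep\}\,\mu_\theta(I_e).$$
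Here $\mu_\theta(I_e)\le\nabla_ep$, and $\mu_\theta(I_e)=0$ when $\theta>2n\nabla_ep$. Since the numbers $\theta_r$ double from one scale to the next, the sum over $r$ is at most $4(\log n+4)(\nabla_ep)^2$. Multiplying by $c_e$ and summing over $e$ proves the lemma. □

The upper bound in (2.3) and Lemma 3.2 give $\Gamma_k\le g/4$. By Lemma 3.1 and (2.2),
$$h_k(x)\ge\sup_p\{p^{\mathrm T}x-g(p)/4\}=f(x). \tag{3.4}$$

For the upper bound, let $x\in\mathbf Z^n_0$ and take $w,\xi$ from Theorem 2.5. For each $e$ with $\xi_e\ne0$, let $r_e$ be the least scale that is at least $\max\{R_e,|\xi_e|/w_e\}$. Then
$$R_e\le r_e,\qquad|\xi_e|\le r_ew_e,\qquad\sum_er_e|\xi_e|\le2\big(L(\xi)+E_w(\xi)\big).$$
Let $k$ be so large that $2^k\ge r_e$ for all these $e$. For every $p$ we have
$$p^{\mathrm T}x\le\sum_e|\xi_e|\nabla_ep\le\Lambda\sum_er_e|\xi_e|+\sum_{r\le2^k}\ \sum_{e:\,R_e\le r}r\,w_e(\nabla_ep-\theta_r)_+ .$$
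The number $(\nabla_ep-\theta_r)_+$ is the measure of the set of $s$ for which $e$ joins $\{p\ge s+\theta_r\}$ to $\{p\le s\}$. By the lower bound in (2.3), the double sum is therefore at most $\Gamma_k(p)$. Lemma 3.1 now yields
$$h_k(x)\le2\Lambda(C_1+2)f(x)\qquad\text{for all large }k. \tag{3.5}$$

The functions $h_k$ decrease to a limit $h$ with domain $\mathbf Z^n_0$. Given $x,y,i$ in the exchange property, some index $j$ works for infinitely many $k$, and hence for $h$. So $h$ is M-convex over the lattice. By (3.4) and (3.5), it has distortion $O(\log^2n)$.

### 3.3 The General Case

By [16, Theorem 2.24 and Section 3.2.2], a quadratic M-convex function is a direct sum of functions of the form
$$x\mapsto\tilde f\big(x(N_1),\dots,x(N_m)\big),$$
where $N_1,\dots,N_m$ partition the variables of the summand and $\tilde f$ is nondegenerate and M-convex. If $m\ge2$, we take the auxiliary network of $\tilde f$; if $m=1$, we take a single terminal. We join each element of $N_l$ to the $l$-th terminal by a free edge of unlimited capacity, and treat the old terminals as internal nodes. The disjoint union of these networks defines the required $h$ as above.

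For an M$^\natural$-convex function, we apply this result to the associated M-convex function in $n+1$ variables. This completes the proof of Theorem 2.1.

## 4 Proofs

### 4.1 Proof of Theorem 2.5

We alternate two operations. One splits an integer demand into parts that can be toured cheaply. The other replaces the network by its traces on these parts.

#### 4.1.1 Traces and Tours

For $U\subseteq N$, let $\operatorname{tour}(U)$ be the least $R$-length of a cyclic ordering of $U$. It is 0 for one node and $2R_{ab}$ for two nodes $a,b$.

**Lemma 4.1.** *If $w$ is a dominated network whose edges lie within $U$, then $\sum_ew_eR_e^2\le8\mathrm e^5\operatorname{tour}(U)$.*

*Proof.* Put $\Theta(U)=\sum_ec[U]_eR_e^2$. We first prove
$$\Theta(U)\le2\mathrm e^5\operatorname{tour}(U). \tag{4.6}$$
Let $|U|\ge2$ and $v\in U$. Write $\gamma_a=c[U]_{va}$ and $d=\sum_a\gamma_a$. Let $K$ be the Laplacian of the network obtained from $c[U]$ by deleting $v$ and its edges. Put
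$$G=(K+\operatorname{diag}\gamma)^{-1},\qquad M=G\operatorname{diag}\gamma .$$
By (E5), removing $v$ from a tour in which its neighbours are $a,b$ shortens the tour by $2G_{ab}$. So (4.6) follows by induction once we show
$$\Theta(U)-\Theta(U\setminus\{v\})\le4\mathrm e^5G_{ab}\qquad(a,b\in U\setminus\{v\}). \tag{4.7}$$

The eigenvalues of $M$ lie in $[0,1]$, and $M\mathbf 1=\mathbf 1$. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues that remain after one eigenvalue 1 is removed. Using (E3), $R_{ab}=G_{aa}+G_{bb}-2G_{ab}$ and $\sum_bG_{ab}\gamma_b=1$, we compute
$$\begin{aligned}
\Theta(U)-\Theta(U\setminus\{v\})&=\sum_a\gamma_aG_{aa}^2-\frac1{2d}\sum_{a,b}\gamma_a\gamma_bR_{ab}^2\\
&=\frac1d\big(4\operatorname{tr}M-(\operatorname{tr}M)^2-2\operatorname{tr}(M^2)\big)=\frac\beta d,
\end{aligned}$$
where
$$\beta=2-\Big(\sum_i\mu_i-1\Big)^2-2\sum_i\mu_i^2 .$$

We claim that $\beta\le4\mathrm e^5\prod_i(1-\mu_i)$. This is clear if $\beta\le0$ or if there are no $\mu_i$. Otherwise $\sum\mu_i<5/2$ and $\sum\mu_i^2<1$. For $i\ge2$ we then have $\mu_i<1/\sqrt2$, whence $1-\mu_i\ge \mathrm e^{-2\mu_i}$. Since $\beta\le2(1-\mu_1^2)\le4(1-\mu_1)$, the claim follows.

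Let $\tau$ be the weighted number of spanning trees of the network with Laplacian $K$, so that $\operatorname{adj}K=\tau\mathbf 1\mathbf 1^{\mathrm T}$. Since $I-M=GK$,
$$\prod_i(1-\mu_i)=\operatorname{tr}\operatorname{adj}(GK)=\tau\det G\cdot\mathbf 1^{\mathrm T}G^{-1}\mathbf 1=\tau d\det G .$$
By the all minors matrix tree theorem [4], $G_{ab}/\det G$ is the weighted number of spanning forests of $c[U]$ with two trees, one containing $v$ and the other containing $a$ and $b$. The forests in which $v$ is isolated contribute $\tau$. Hence $\prod_i(1-\mu_i)\le d\,G_{ab}$, which proves (4.7) and (4.6).

Finally, $g_w\le g_{c[U]}$ because $w$ is dominated and its edges lie within $U$. By (E1), the resistances of the network $w+c[U]$ lie between $R/2$ and $R$. The lemma follows by applying (4.6) to this network. □

#### 4.1.2 Splitting an Integer Demand

For a flow $\eta$, let $d_\eta(S)$ be the sum of $|\eta_e|$ over the pairs $e$ with exactly one end in $S$. We write $x_S$ for the vector equal to $x$ on $S$ and to zero elsewhere.

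We use the Steiner forest theorem of [1, 7] in the following form. Let $P_1,P_2,\dots$ be sets of nodes. Suppose that weights $z_e\ge0$ sum to at least 1 on every cut that separates two nodes of the same $P_i$. Then some forest connects each $P_i$ and has length at most $2\sum_eR_ez_e$.

**Lemma 4.2.** *Let $\partial\xi=x\in\mathbf Z^n_0$ and $0<\varepsilon\le1/4$. Then there are a partition $\mathcal Q$ of $N$ and flows $\xi^Q$ $(Q\in\mathcal Q)$ such that*
$$\partial\xi^Q=x_Q,\qquad\sum_Q|\xi^Q_e|\le\frac{|\xi_e|}{1-2\varepsilon}\ \text{ for all }e,\qquad\sum_Q\operatorname{tour}(Q)\le\frac8\varepsilon L(\xi).$$

*Proof.* We start from $\eta=\xi$ and repeat the following step while $y=\partial\eta$ is nonzero. Throughout, $y$ is integral and $|\eta_e|\le|\xi_e|$ for all $e$.

Consider the sets $S$ that meet $\operatorname{supp}y$ and satisfy $d_\eta(S)<\varepsilon$; the set $N$ is one of them. Choose one for which $P=S\cap\operatorname{supp}y$ is minimal. If $Y$ separates two nodes of $P$, then minimality gives
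$$2\varepsilon\le d_\eta(S\cap Y)+d_\eta(S\setminus Y)\le d_\eta(S)+2d_\eta(Y),$$
and hence
$$d_\xi(Y)\ge d_\eta(Y)\ge\varepsilon/2 . \tag{4.8}$$

Orient the edges so that $\eta\ge0$. Since $y(S)$ is an integer of absolute value less than $\varepsilon$, it is zero. If $Y\subseteq S$ and $y(Y)>0$, then $y(Y)\ge1$, so the arcs from $Y$ to $S\setminus Y$ carry at least $y(Y)-\varepsilon\ge(1-\varepsilon)y(Y)$. These are the cut conditions of Gale's feasibility theorem [18, Chapter 11]. Hence there is a flow $\zeta$ on the arcs within $S$ with
$$\partial\zeta=y_P,\qquad0\le\zeta\le\eta/(1-\varepsilon).$$
Considering the cases $\zeta_e\le\eta_e$ and $\zeta_e>\eta_e$ separately, we find
$$(1-2\varepsilon)|\zeta_e|\le|\eta_e|-|\eta_e-\zeta_e| . \tag{4.9}$$
We record $P$ and $\zeta$, and replace $\eta$ by $\eta-\zeta$.

The recorded sets $P_i$ partition $\operatorname{supp}x$, and the recorded flows satisfy $\partial\zeta^i=x_{P_i}$. Summing (4.9) over the steps gives $\sum_i|\zeta^i_e|\le|\xi_e|/(1-2\varepsilon)$.

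By (4.8), the Steiner forest theorem applies with $z=2|\xi|/\varepsilon$. It gives a forest of length at most $4L(\xi)/\varepsilon$. Let $\mathcal Q$ consist of the node sets of its components, including isolated nodes, and put $\xi^Q=\sum_{P_i\subseteq Q}\zeta^i$. Going around a tree gives a tour of at most twice its length. □

#### 4.1.3 Iteration

Let $w$ be dominated, and let $\xi$ be a flow with $\partial\xi=x$ and $E_w(\xi)<\infty$. Apply Lemma 4.2, and divide the conductances among the parts by setting
$$\sigma_e=\sum_Q|\xi^Q_e|,\qquad w^Q_e=w_e|\xi^Q_e|/\sigma_e .$$
Then
$$\sum_QE_{w^Q}(\xi^Q)=\sum_e\sigma_e^2/w_e\le(1-2\varepsilon)^{-2}E_w(\xi).$$
The network $w'=\sum_Qw^Q[Q]$ is dominated, since taking a trace does not increase the quadratic form. By (E2) and (E3), each $x_Q$ is the boundary of a flow in $w^Q[Q]$ of energy at most $E_{w^Q}(\xi^Q)$. Let $\xi'$ be the sum of these flows. Then $\partial\xi'=x$, and the Cauchy–Schwarz inequality and Lemma 4.1 give
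$$E_{w'}(\xi')\le\frac{E_w(\xi)}{(1-2\varepsilon)^2},\qquad L(\xi')^2\le E_{w'}(\xi')\sum_ew'_eR_e^2\le\frac{2^{14}}{\varepsilon}E_{w'}(\xi')L(\xi). \tag{4.10}$$

Suppose that $E_w(\xi)\le F$ and $L(\xi)\le4^kF$ for an integer $k\ge18$. Take $\varepsilon=2^{-k}$ and $F'=(1-2^{1-k})^{-2}F$. By (4.10),
$$E_{w'}(\xi')\le F',\qquad L(\xi')\le2^{7+3k/2}F'\le4^{k-1}F'.$$
For $x\ne\mathbf 0$, we start with $w=c$, a flow of minimum energy, $F=f(x)$, and a sufficiently large $k$. We repeat the step until $k=17$. Since $\prod_{k\ge18}(1-2^{1-k})^{-2}<2$, Theorem 2.5 follows with $C_1=2\cdot4^{17}$. □

### 4.2 Proof of Theorem 2.7

#### 4.2.1 Sparse Pairs

A pair $(A,B)$ of disjoint nonempty sets is called *$s$-sparse* if
$$\operatorname{Cap}(A,B)\ge\max\{|A|,|B|\}/(4s).$$
There are few sparse pairs of small capacity, which will allow a union bound. The next lemma reduces arbitrary pairs to sparse ones.

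**Lemma 4.3.** *Let $A,B$ be disjoint, and let $\Pi\subseteq A\times B$ be nonempty with $R_{ab}\le s$ on $\Pi$. Then there is an $s$-sparse pair $(A',B')$ with $A'\subseteq A$ and $B'\subseteq B$ whose equilibrium potential satisfies $u_a-u_b\ge1/2$ for all $(a,b)\in\Pi$.*

*Proof.* Start with $A'=B'=\emptyset$ and $u=\mathbf 0$. While some $(a,b)\in\Pi$ has $u_a-u_b<1/2$, add $a$ to $A'$ and $b$ to $B'$, and replace $u$ by the new equilibrium potential $u'$. The vector $u'-u$ vanishes on the old sets. By (E4) and (E1),
$$g(u')-g(u)=g(u'-u)\ge1/(4s).$$
No pair is chosen twice, so the process ends, and the final pair is $s$-sparse. □

#### 4.2.2 Routes in a Slab

Fix a node $o$. A *slab* is a nonempty set $U$ on which $v\mapsto R_{ov}$ varies by at most $2r$. Put $\Delta=40r$ and $t=C_3r\log n$, where $C_3\ge32$ is sufficiently large. The following proof runs a random walk until it has spent comparable time at all nodes, as in the theory of blanket times [5].

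**Lemma 4.4.** *For every slab $U$ there is a finite family $\mathcal W$ of routes in $U$, each of $R$-diameter at most $6\Delta$, with the following properties for $A,B\subseteq U$.*

(a) *If $(A,B)$ is $r$-sparse, then $\operatorname{cr}(\mathcal W;A,B)\ge t\operatorname{Cap}(A,B)/8$.*

(b) *Let $(A,B)$ be $6\Delta$-sparse with equilibrium potential $u$. Then any family of step-disjoint segments whose ends differ in $u$ by at least $1/2$ has at most $512\,t\operatorname{Cap}(A,B)$ members.*

*Proof.* Let $Z\subseteq U$ be a maximal set with pairwise distances greater than $2\Delta$. Form a network $\hat c$ from $c[U]$ by joining a new node $*$ to each node of $Z$ with conductance $1/\Delta$. In $\hat c$, every node has resistance at most $3\Delta$ to $*$. We write $\widehat{\operatorname{Cap}}$ for capacity in $\hat c$. For $a\in U$, put $F_a=\{v\in U\mid R_{av}>\Delta\}$.

**Claim:** $\widehat{\operatorname{Cap}}(\{a\},F_a\cup\{*\})\le5/\Delta$.

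[Proof of Claim] Take $G$ as in (E5) with the node $o$ deleted, and put $\varphi_v=G_{aa}-G_{av}\ge0$. For $v\in F_a$,
$$\varphi_v=(R_{av}+R_{oa}-R_{ov})/2\ge\Delta/4 .$$
Let $\psi=\min\{\varphi,\Delta/4\}$. Each difference of $\psi$ has the same sign as that of $\varphi$ and is no larger in absolute value. The Laplacian of $\varphi$ is $\chi_o-\chi_a$. Hence
$$g(\psi)\le\sum_{\{v,v'\}}c_{vv'}(\psi_v-\psi_{v'})(\varphi_v-\varphi_{v'})=\psi_o-\psi_a\le\Delta/4 .$$
The function $1-4\psi/\Delta$ equals 1 at $a$, vanishes on $F_a$, and has energy at most $4/\Delta$. Restrict it to $U$ and give it the value 0 at $*$. At most one node of $Z$ lies outside $F_a$, so the new edges add at most $1/\Delta$. [End of Claim]

**The walk.** Consider the continuous-time Markov chain that jumps from $v$ to $v'$ at rate $\hat c_{vv'}$. We recall its excursion structure [2, 10]. For a nonempty set $X$, an *excursion from $X$* runs from a jump out of a node of $X$ to the next visit to $X$. Index the excursions that leave $a\in X$ by the time spent so far at $a$. They then form independent Poisson processes, one for each $a$. The rates of the excursions that visit a set $Y$ disjoint from $X$ sum to $\widehat{\operatorname{Cap}}(X,Y)$.

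Start the chain at $*$, and stop it when it has spent time $t$ at $*$. Let $\ell_v$ be the time spent at $v\in U$, and let $\rho\le3\Delta$ be the resistance from $v$ to $*$. Then $\ell_v$ is a sum of independent exponential variables of mean $\rho$, whose number is Poisson with mean $t/\rho$. Thus
$$\mathbf E\exp(\lambda\ell_v)=\exp\big(t\lambda/(1-\lambda\rho)\big)\qquad(\lambda<1/\rho).$$
Taking $\lambda=1/(4\rho)$ and $\lambda=-1/(2\rho)$ shows that
$$t/2<\ell_v<2t\qquad(v\in U) \tag{4.11}$$
fails with probability at most $2n\exp(-t/(36\Delta))$.

**The routes.** Cut the sequence of visited nodes at every visit to $*$, discarding these visits, and at every jump of $R$-length greater than $2\Delta$. Divide each remaining stretch greedily into maximal consecutive blocks of diameter at most $2\Delta$. Each block, followed by the next block of its stretch if there is one, forms a route of $\mathcal W$.

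Every route has diameter at most $6\Delta$, and every step of the walk lies in at most two routes. Moreover, a segment of the walk that avoids $*$ and has diameter at most $2\Delta$ meets at most two blocks, by their maximality. It therefore lies in a route.

We use below that a Poisson variable of mean $\nu$ is at most $\nu/2$ with probability at most $\mathrm e^{-\nu/8}$, and at least $2\nu$ with probability at most $\mathrm e^{-\nu/3}$. We write $\kappa=\operatorname{Cap}(A,B)$.

**Property (a).** Let $(A,B)$ be $r$-sparse. Call an excursion from $A$ that leaves $a$ *good* if it reaches $B$ without having visited $F_a\cup\{*\}$, the node reached included. By the Claim, the total rate of good excursions is at least
$$\kappa-5|A|/\Delta\ge\kappa/2 .$$
Except with probability $\mathrm e^{-t\kappa/32}$, at least $t\kappa/8$ good excursions have index at most $t/2$. Under (4.11), their initial parts up to $B$ occur before the chain stops. These parts are step-disjoint and have diameter at most $2\Delta$, so they give (a).

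**Property (b).** Let $(A,B)$ be $6\Delta$-sparse. Consider the two pairs of subsets of $U$
$$(\{u\ge1/2\},\{u\le1/4\}),\qquad(\{u\ge3/4\},\{u\le1/2\}),$$
and their reverses. Each of these four pairs $(X,Y)$ has capacity at most $16\kappa$. Every segment counted in (b) runs from $X$ to $Y$ for one of them. It then contains the first step of an excursion from $X$ that reaches $Y$ before $*$.

Until it reaches $*$, our chain is the chain of $c[U]$ with killing. Hence the total rate of such excursions is at most $\operatorname{Cap}(X,Y)\le16\kappa$. Except with probability $\mathrm e^{-32t\kappa/3}$, at most $64t\kappa$ of them have index at most $2t$. There are four pairs $(X,Y)$, and each step lies in at most two routes. So (b) follows under (4.11).

**The union bound.** There are at most $n^{2m}$ pairs with $\max\{|A|,|B|\}=m$. If such a pair is $6\Delta$-sparse, then $\kappa\ge m/(960r)$, and this includes the $r$-sparse pairs. The total probability of failure is therefore at most
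$$2n\exp\Big(-\frac t{36\Delta}\Big)+\sum_{m\ge1}5n^{2m}\exp\Big(-\frac{tm}{32\cdot960\,r}\Big).$$
This is less than 1 for a sufficiently large absolute constant $C_3$. □

#### 4.2.3 Combining the Slabs

Put $U_j=\{v\mid jr\le R_{ov}<(j+2)r\}$ for $j=0,1,\dots$. Let $\mathcal W_r$ be the union of the families $\mathcal W^j$ that Lemma 4.4 provides for the nonempty $U_j$. Fix disjoint $A,B\subseteq N$.

[Lower bound] Let $\Pi_j$ be the set of pairs in $(A\cap U_j)\times(B\cap U_j)$ at distance at most $r$. If it is nonempty, Lemma 4.3 gives an $r$-sparse pair $(A',B')$ in $U_j$ with potential $u$. Since $w$ is dominated,
$$\sum_{(a,b)\in\Pi_j}w_{ab}\le4g_w(u)\le4\operatorname{Cap}(A',B')\le\frac{32}t\operatorname{cr}(\mathcal W^j;A,B).$$
Any two nodes at distance at most $r$ lie in a common $U_j$, and $t\ge32r$. Summing over $j$ gives the first inequality of (2.3).

[Upper bound] Only slabs containing a pair from $A\times B$ at distance at most $6\Delta$ contribute to the crossing number. For such a slab, apply Lemma 4.3 to all these pairs. We obtain a $6\Delta$-sparse pair $(A_j,B_j)$ in $U_j$, of capacity $\kappa_j$. By Lemma 4.4 (b),
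$$\operatorname{cr}(\mathcal W^j;A,B)\le512\,t\kappa_j . \tag{4.12}$$

Define the absolute constant $J$ by $(J-2)r=192\Delta$, and let $j$ range over the contributing slabs in one residue class modulo $J$. Put $X=\bigcup_j(A_j\cup B_j)$. Sparsity gives $|X|\le48\Delta\sum_j\kappa_j$.

Nodes in different slabs of this class are at distance at least $192\Delta$. By Foster's identity, the total conductance $\omega$ of the edges of $c[X]$ between different slabs satisfies
$$\omega\le\frac{|X|}{192\Delta}\le\frac14\sum_j\kappa_j .$$
Testing with the characteristic vector of $A_j$ gives $\kappa_j\le c[X](A_j,X\setminus A_j)$. Hence, by (E4),
$$\sum_j\kappa_j\le\sum_jc[X](A_j,B_j)+2\omega\le\operatorname{Cap}(A,B)+\frac12\sum_j\kappa_j .$$
Thus $\sum_j\kappa_j\le2\operatorname{Cap}(A,B)$ in each residue class. With (4.12), this proves the second inequality of (2.3) for $C_2=1024JC_3$. □

### 4.3 Proof of Proposition 2.3

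Nodes that are $k$ steps apart on the cycle have resistance $k(n-k)/n$. Let $x=(1,-1,\dots,1,-1)$. Its electrical flow has absolute value $1/2$ on every edge, so $f(x)=n/4$. Since $h(\mathbf 0)=0$, repeated exchanges with $\mathbf 0$ bound $h(x)$ below by a sum of $n/2$ terms $h(\chi_a-\chi_b)$, each at least $(n-1)/n$. Hence $D\ge2-2/n$.

Suppose now that $h$ is quadratic. By [8], the nodes can be placed in a metric tree so that $h(\chi_a-\chi_b)$ is the distance between $a$ and $b$. Adjacent nodes of the cycle are at tree distance at most $D$.

Divide the cycle into three arcs of $n/3$ edges, and let $m$ be the median in the tree of the three dividing nodes. The tree paths between consecutive nodes of an arc cover the path between its ends, which contains $m$. So each arc has a node within distance $D/2$ of $m$. These three nodes divide the cycle into gaps of at most $2n/3$ steps, and the largest gap has at least $n/3$ steps. Its ends have resistance at least $2n/9$ and tree distance at most $D$. □

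### 4.4 Proof of Theorem 2.4

On $V=\mathbf R^n/\mathbf R\mathbf 1$, define
$$|p|^2=\max_{x\in\mathbf R^n_0}\{2p^{\mathrm T}x-f(x)\},\qquad\Gamma(p)=\max_{x\in\mathbf Z^n_0}\{2p^{\mathrm T}x-h(x)\},$$
where $h$ is the approximating function. The first formula defines a Euclidean norm on $V$, to which gradients, traces and the identity $I$ will refer. Every point of $\mathbf R^n_0$ is within a bounded distance of $\mathbf Z^n_0$. Hence (1.1) gives a number $K$ with
$$\max\{0,\ |p|^2/D-K\}\le\Gamma(p)\le|p|^2 .$$
Since $\Gamma$ is convex, it follows that, almost everywhere,
$$|\nabla\Gamma(p)|\le4|p|,\qquad\langle\nabla\Gamma(p),p\rangle\ge\Gamma(p). \tag{4.13}$$
The conjugate of an M-convex function with bounded domain in $\mathbf Z^n$ is submodular on $\mathbf R^n$ [15]. Restricting $h$ to growing boxes shows that $\Gamma$ is submodular.

**Claim:** For all positive definite operators $S,T$ on $V$ of trace 1, there is a network $w$ such that the operator $B$ representing $g_w$ satisfies
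$$\operatorname{tr}(BS)\ge1/(2D),\qquad\operatorname{tr}(BT)\le75D.$$

[Proof of Claim] Let $Y,Z$ be independent centered Gaussian vectors with covariances $S,T$. Put $\delta=1/(15D)$ and $X=\sigma(Y+\delta Z)$, where $\sigma>0$. The function $p\mapsto\mathbf E\,\Gamma(p+X)$ is smooth, submodular, and constant in the direction $\mathbf 1$. In the coordinates of $\mathbf R^n$, its Hessian at $\mathbf 0$ thus has nonpositive off-diagonal entries and zero row sums. So this Hessian is the form $g_w$ of a network.

Gaussian integration by parts and (4.13) give
$$\sigma\delta\operatorname{tr}(BT)=\mathbf E\langle\nabla\Gamma(X),Z\rangle\le4\sigma\sqrt{1+\delta^2}\le5\sigma,$$
$$\sigma^2\big(\operatorname{tr}(BS)+\delta^2\operatorname{tr}(BT)\big)=\mathbf E\langle\nabla\Gamma(X),X\rangle\ge\sigma^2/D-K .$$
Hence $\operatorname{tr}(BT)\le75D$ and $\operatorname{tr}(BS)\ge2/(3D)-K/\sigma^2$. It remains to take $\sigma$ large. [End of Claim]

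The operators that represent networks form a closed convex cone. We show that this cone meets the compact convex set
$$\mathcal K=\{B\mid I/(2D)\preceq B\preceq75D\,I\}.$$
Otherwise some symmetric operator $H$ satisfies $\operatorname{tr}(HB)\le0$ on the cone and $\operatorname{tr}(HB)>0$ on $\mathcal K$. Let $H=H_+-H_-$ be its decomposition into positive and negative parts. Minimizing over $\mathcal K$ gives
$$\operatorname{tr}H_+/(2D)-75D\operatorname{tr}H_->0 .$$
Adding the same small multiple of $I$ to $H_+$ and $H_-$ makes both positive definite and keeps this inequality. The Claim, applied to their normalizations, then gives an element $B$ of the cone with $\operatorname{tr}(HB)>0$, a contradiction.

After scaling, we have a network $w$ with $|p|^2/(150D^2)\le g_w(p)\le|p|^2$. It is connected, so $f'(x)=\sup_p\{2p^{\mathrm T}x-g_w(p)\}$ is a quadratic M-convex function. Conjugation reverses the inequalities and gives $f\le f'\le150D^2f$. □

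## References

[1] A. Agrawal, P. Klein and R. Ravi, When trees collide: an approximation algorithm for the generalized Steiner problem on networks, *SIAM J. Comput.* **24** (1995), 440–456.

[2] D. Aldous and J. A. Fill, "Reversible Markov Chains and Random Walks on Graphs," unfinished monograph, 2002.

[3] J. Batson, D. A. Spielman and N. Srivastava, Twice-Ramanujan sparsifiers, *SIAM J. Comput.* **41** (2012), 1704–1721.

[4] S. Chaiken, A combinatorial proof of the all minors matrix tree theorem, *SIAM J. Algebraic Discrete Methods* **3** (1982), 319–329.

[5] J. Ding, J. R. Lee and Y. Peres, Cover times, blanket times, and majorizing measures, *Ann. of Math.* **175** (2012), 1409–1471.

[6] S. Dobzinski, U. Feige and M. Feldman, Are gross substitutes a substitute for submodular valuations?, *in* "Proceedings of the 22nd ACM Conference on Economics and Computation," 2021.

[7] M. X. Goemans and D. P. Williamson, A general approximation technique for constrained forest problems, *SIAM J. Comput.* **24** (1995), 296–317.

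[8] H. Hirai and K. Murota, M-convex functions and tree metrics, *Japan J. Indust. Appl. Math.* **21** (2004), 391–403.

[9] R. M. Łochowski, On a generalisation of the Banach indicatrix theorem, *Colloq. Math.* **148** (2017), 301–313.

[10] R. Lyons and Y. Peres, "Probability on Trees and Networks," Cambridge Univ. Press, New York, 2016.

[11] V. Maz'ya, "Sobolev Spaces," 2nd ed., Springer, Berlin, 2011.

[12] S. Moriguchi, A. Shioura and N. Tsuchimura, M-convex function minimization by continuous relaxation approach: proximity theorem and algorithm, *SIAM J. Optim.* **21** (2011), 633–668.

[13] K. Murota, Convexity and Steinitz's exchange property, *Adv. Math.* **124** (1996), 272–311.

[14] K. Murota, "Discrete Convex Analysis," SIAM, Philadelphia, 2003.

[15] K. Murota and A. Shioura, Extension of M-convexity and L-convexity to polyhedral convex functions, *Adv. Appl. Math.* **25** (2000), 352–427.

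[16] K. Murota and A. Shioura, Quadratic M-convex and L-convex functions, RIMS Preprint No. 1326, Kyoto University, 2001.

[17] Y. Rabinovich and R. Raz, Lower bounds on the distortion of embedding finite metric spaces in graphs, *Discrete Comput. Geom.* **19** (1998), 79–94.

[18] A. Schrijver, "Combinatorial Optimization: Polyhedra and Efficiency," Springer, Berlin, 2003.

[19] D. A. Spielman and J. Woo, A note on preconditioning by low-stretch spanning trees, arXiv:0903.2816, 2009.
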